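# Crystallographic Phase Retrieval Beyond the Square-Root Barrier for Heavy-Tailed Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse real signal on a periodic grid with $n$ sites from a random subset of its Fourier intensities, with no masks, zero padding or reference signal. Efficient methods based on the autocorrelation need about $k^2$ intensities, which limits them to $k\lesssim\sqrt n$. We show that a mild inequality among the magnitudes of the entries removes both restrictions. For signals with independent entries and a regular magnitude profile $a$, an algorithm running in time $O(n\log^2 n)$ succeeds from $\sup_p 1/(p\,a(p)^4)$ intensities, up to logarithmic factors. Here $a(p)$ is the typical size of the $p$-th largest entry of the normalized signal. If the nonzero entries have tail index $\gamma>2$, this number is of order $k+k^{2-4/\gamma}$. For $\gamma\le4$, therefore, $k\operatorname{polylog}n$ intensities suffice and $k$ may be as large as $n/\operatorname{polylog}n$, although the largest entry may carry only a fraction $k^{-1/2}$ of the energy. Under the usual lower bound on the smallest entry, the support is recovered exactly at constant noise level, and the values are recovered at a linear rate.

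## 1 Introduction

A diffraction experiment records the squared moduli of Fourier coefficients and loses their phases. In crystallography the object is periodic and consists of relatively few atoms. The standard model is therefore a $k$-sparse signal on a finite periodic grid of size $n$ (Elser et al., 2018; Bendory and Edidin, 2020). Periodicity makes the problem harder, because the transform cannot be oversampled and the support has no endpoints from which a reconstruction could start.

Algorithms with guarantees usually pass through the autocorrelation, which has about $k^2$ nonzero entries. This creates two barriers.

- **Measurements.** The guarantees of Moravec et al. (2007) and Ohlsson and Eldar (2014) need at least of order $k^2$ intensities. Marchesini (2008) proposed heuristics that aim to use fewer. Nearly linear bounds are known when masks can be designed (Yapar et al., 2015; Pedarsani et al., 2017).
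- **Sparsity.** The peaks of the autocorrelation overlap once $k^2>n$. Even with zero padding, the algorithm of Jaganathan et al. (2017) is proved to work only for $k\le n^{1/2-\epsilon}$, and for $k\le n^{1/4-\epsilon}$ under noise. Novikov and White (2021) reach a similar range in higher dimensions. On periodic benchmarks, the running time of the best heuristics grows exponentially with $k^2/n$ (Elser et al., 2018).

A quadratic barrier also occurs for Gaussian measurements, where it is known to depend on the shape of the signal. Wu and Rebeschini (2021) locate one large coordinate, take one gradient step from it, and keep the $k$ largest coordinates. This finds the support from about $k\,x_{\max}^{-2}$ measurements, where $x_{\max}$ is the largest entry of the normalized signal. Jagatap and Hegde (2019) treat power laws, and Xu, Zhang and Wang (2025) use several large entries. For sparse principal component analysis, Xu, Wang and Eldar (2025) enlarge the support gradually and obtain a bound that depends on the whole profile.

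The proofs of these results use the independence of the samples. Fourier intensities are all functions of the same $k$ positions, and every translate and reflection of the signal explains them equally well. We ask whether large entries still help in this setting, which is the one that motivates the subject.

### 1.1 Our Contributions

First, we give an algorithm that starts from three peaks of the autocorrelation. It then repeatedly convolves the autocorrelation with a sign vector whose support grows geometrically. It uses $O(\log n)$ fast Fourier transforms and does not need to know the distribution of the entries.

Second, we prove that it succeeds from $\Lambda\operatorname{polylog}n$ random intensities whenever this number is at most $n$, where $\Lambda=\sup_p1/(p\,a(p)^4)$. The quantity $\Lambda$ is at most of order $k\,x_{\max}^{-2}$ and is often much smaller. For every tail index $\gamma>2$, the result passes both barriers by a polynomial factor. We know of no earlier published guarantee that does so, in polynomial time and under noise, for periodic signals without a mask, a reference or a dominant entry.

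Third, we bound the sparse operator norm of the autocorrelation in terms of the energy profile (Lemma 2). This is the main technical step. The iterates may contain false positions, and these may lie on another translate of the signal. The bound shows that they cannot multiply.

## 2 Sparse Periodic Phase Retrieval

Let $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}\times\mathbb Z_{n_3}$, where trivial factors are allowed. Put $n=|G|$ and $\ell=\log n$. For a character $\chi$ of $G$, write $\hat u(\chi)=\sum_tu(t)\overline{\chi(t)}$.

We write $*$ for convolution on $G$, $\check u(t)=u(-t)$, and $u_V$ for $u$ set to zero outside $V$. The $j$-th largest absolute value of $u$ is $u_{(j)}$, and $\|u\|_{(s)}^2=\sum_{j\le s}u_{(j)}^2$. For an even function $g$, let $\|g\|_{[s]}$ be the largest spectral norm of a matrix $(g(t-t'))_{t,t'\in T}$ with $|T|\le s$. Then
$$\|g*v\|_{(s)}\le\|g\|_{[s+s']}\,\|v\|_2\qquad\text{if $v$ is $s'$-sparse.}\tag{1}$$

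**The signal.** As in Jaganathan et al. (2017), the entries $x(t)$ are i.i.d. and are nonzero with probability $k/n$. They are real, and their law may depend on $n$. We assume nothing about signs, so nonnegative signals are included. We normalize so that $\mathbb E\|x\|_2^2=1$. The support is $S$ and $K=|S|$.

The *profile* is the nonincreasing function $a$ such that $|x(t)|$ has the law of $a(r)$, with $r$ uniform on $(0,n]$. It vanishes beyond $k$. We realize the signal as $|x(t)|=a(r_t)$, with the pairs $(x(t),r_t)$ i.i.d. Set
$$U_p=\{t:r_t\le\min(p,k)\},\quad \mu=a(1),\quad Q(s)=\int_0^sa^2,\quad \Lambda=\sup_{1\le p\le k/2}\frac1{p\,a(p)^4}.$$
Thus $U_p$ holds roughly the $p$ largest entries, and $Q(p)$ is their expected energy.

**The data.** Each nontrivial character belongs to a set $\Omega$ independently with probability $m/n$. We observe
$$Y_\chi=|\hat x(\chi)|^2+\varepsilon_\chi,\qquad\chi\in\Omega.$$
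The errors $\varepsilon_\chi$ are independent and centered, with $|\varepsilon_\chi|\le\nu\le1$. The signal, the set $\Omega$ and the errors are independent. The case $m=n$ is the full diffraction pattern. Let $\operatorname{dist}(z,x)$ be the Euclidean distance from $z$ to the set of *copies* $t\mapsto\pm x(\pm t+d)$.

**Assumptions.** Fix $\alpha\in[0,1/2)$ and $c_0>0$. For a large constant $C$, we assume the following.

- **(A)** $a(q)\ge c_0(p/q)^\alpha a(p)$ for all $0<p\le q\le k/2$.
- **(B)** $a(n^{1/7})\le\mu\,\ell^{-C}$.
- **(C)** $k\ge\ell^C$ and $\Lambda\ell^C\le m\le n$.

Condition (A) says that the magnitudes do not fall abruptly. Condition (B) says that at most about $n^{1/7}$ entries are nearly as large as the largest one.

By (A), for $s\le p\le k/2$,
$$Q(s)\lesssim(s/p)^{1-2\alpha}\,p\,a(p)^2,\qquad k\,a(k/2)^2\asymp1,\qquad\mu^2\lesssim k^{2\alpha-1}.\tag{2}$$
In particular $\max(k/2,\mu^{-4})\le\Lambda\lesssim k\mu^{-2}$. Also $\Lambda\asymp\sup_{1\le p\le k}p/Q(p)^2$, which is the quantity that Xu, Wang and Eldar (2025) obtain for sparse principal component analysis.

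## 3 The Algorithm

The empirical autocorrelation, or Patterson function, with its origin removed is
$$P(d)=\frac1m\sum_{\chi\in\Omega}Y_\chi\operatorname{Re}\chi(d)\quad(d\ne0),\qquad P(0)=0.$$
Let $\hat\theta^2=\frac1m\sum_{\Omega}Y_\chi$. Let $\operatorname{sgn}_q(w)$ contain the signs of the $q$ entries of $w$ that are largest in absolute value, and zeros elsewhere. Ties are broken arbitrarily.

**Algorithm 1.** The inputs are $P$, $\hat\theta$, $K$ and an integer $p_0$.

1. *Start.* Let $d_0=0$. Let $d_1$ maximize $|P(d)|$, and let $d_2$ maximize $\min(|P(d)|,|P(d-d_1)|)$. Set $w(d)=P(d)$ if $\min_{i=0,1,2}|P(d-d_i)|>|P(d_1)|/(p_0\ell^{10})$, and $w(d)=0$ otherwise. Set $p=p_0$.
2. *Growth.* While $p<K/100$:
   - set $q=2p$;
   - double $q$ as long as $q<K/100$ and $w_{(2q)}>(1-1/\ell)\,w_{(q)}$;
   - set $v=\operatorname{sgn}_q(w)$, $w=P*v$ and $p=q$.
3. *Estimate.* Let $z=\hat\theta\,w_T/\|w_T\|_2$, where $T$ is the support of $\operatorname{sgn}_K(w)$.
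4. *Cleaning.* Repeat $\lceil\log_2K\rceil+1$ times: set $v=\operatorname{sgn}_K(w)$ and $w=P*v$.

The outputs are $z$, $v$ and $w$. The cost is $O(n\log^2n)$ arithmetic operations.

The ingredients are classical. Step 1 is the superposition method of Buerger (1959), which is also related to the intersection step of Jaganathan et al. (2017). Step 2 resembles crystallographic recycling from a Patterson seed (Schneider and Sheldrick, 2002), the truncated power method (Yuan and Zhang, 2013), and the growing supports of Xu, Wang and Eldar (2025).

The following heuristic explains the role of $\Lambda$. If $v$ holds the signs of the $p$ largest entries, then $P*v\approx\langle x,v\rangle x$. The next $p$ entries appear at height about $p\,a(p)^2$, against a background of size $\sqrt{p/m}$. They are visible when $m\gg1/(p\,a(p)^4)$.

## 4 Support recovery

**Theorem 1.** *There are constants $C_1$ and $C$, depending only on $\alpha$ and $c_0$, with the following property. Assume (A)–(C) and run Algorithm 1 with $p_0=\lceil3\ell^{C_1}\rceil$. With probability $1-O(1/\log n)$:*

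1. *$\operatorname{dist}(z,x)\le1/\log n$;*
2. *if moreover $a(k)\ge c_0/\sqrt k$, then $v$ is exactly the sign vector of a copy of $x$.*

The extra condition in part 2 is the lower bound on the smallest entry used by Wu and Rebeschini (2021).

The proof is given in Appendix B and rests on two estimates, which are proved in Appendix A. Under (A) and (C), both hold with probability $1-O(1/\ell)$, simultaneously for all values of their parameters. Exponents written $O(1)$ do not depend on $C_1$ or $C$.

**Lemma 2 (False positions).** *For $1\le s\le m$,*
$$\|P\|_{[s]}\le\ell^{O(1)}\big(Q(s)+\sqrt{s/m}\big).$$

The term $Q(s)$ is what one expects from placing the $s$ sites on the largest entries of a copy of $x$. Up to logarithmic factors and noise, no other set of sites does better. Restricted isometry bounds for random convolutions are known when the entries have a bounded subgaussian constant (Krahmer et al., 2014). Here that constant can grow polynomially in $n$.

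**Lemma 3 (True positions).**

1. *Let $1\le s\le p\le k$. Every $v$ supported in $U_p$ with $\|v\|_\infty\le1$ satisfies*
$$\|P*v-\langle x,v\rangle x\|_{(s)}\le\ell^{O(1)}\big(p/\sqrt m+\sqrt s\,\mu^2\big).$$
2. *For $\sigma=\operatorname{sign}(x)$ there is $\rho\gtrsim\sqrt k$ such that*
$$\|P*\sigma-\rho x\|_\infty\le\ell^{O(1)}\big(\sqrt{k/m}+\mu^2\big).$$

## 5 Parameter estimation

Once the support is known, we run Wirtinger flow (Candès et al., 2015) on it, with large Fourier coefficients clipped. Let $v$ and $w$ be the outputs of Algorithm 1, and let $\hat S$ be the support of $v$. Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $\hat\theta\ell^3$. Start from $z^0=\hat\theta\,w_{\hat S}/\|w_{\hat S}\|_2$, and for $t\in\hat S$ set
$$z^{j+1}(t)=z^j(t)-\frac1{4\hat\theta^2m}\sum_{\chi\in\Omega}\operatorname{Re}\Big[\big(|\Pi\hat z^j(\chi)|^2-Y_\chi\big)\,\Pi\hat z^j(\chi)\,\chi(t)\Big].\tag{3}$$
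Each step costs $O(n\log n)$ operations and reuses the same data.

**Theorem 4.** *Under the hypotheses of part 2 of Theorem 1, with $C$ large enough, with probability $1-O(1/\log n)$,*
$$\operatorname{dist}(z^j,x)\le(4/5)^j+\ell^{O(1)}\,\nu\sqrt{k/m}\qquad\text{for all }j\ge0.$$

The proof is in Appendix C. Without noise, the iterates converge to a copy of $x$.

**Corollary 5.** *Let the nonzero entries be rescaled samples of a fixed random variable $X$ with $\mathbb P(|X|>y)\asymp y^{-\gamma}$ as $y\to\infty$, where $\gamma>2$. For a constant $C$ depending on the law of $X$, suppose that $k\ge\ell^C$ and*
$$(k+k^{2-4/\gamma})\,\ell^C\le m\le n.$$
*Then the first conclusion of Theorem 1 holds. If $|X|$ is bounded away from zero, the second conclusion and Theorem 4 hold as well.*

*Proof.* For $p\le k/2$ we have $a(p)\asymp k^{-1/2}(k/p)^{1/\gamma}$. Hence (A) holds with $\alpha=1/\gamma$, (B) holds for large $n$, and $\Lambda\asymp k+k^{2-4/\gamma}$. ∎

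With the full pattern, the admissible sparsity is $n^{\min\{1,\gamma/(2\gamma-4)\}}$ up to logarithmic factors. This exceeds $\sqrt n$ polynomially for every $\gamma>2$.

At $\gamma=4$, the largest entry carries a fraction of order $k^{-1/2}$ of the energy. For this profile, the Gaussian bound of Wu and Rebeschini (2021) is $k^{3/2}$ and that of Xu, Zhang and Wang (2025) is $k^{4/3}$. Corollary 5 needs $k\operatorname{polylog}n$ Fourier intensities. For a law with a density this is optimal up to logarithmic factors, since $K$ real values must be determined.

## 6 Conclusion

Large entries can start a reconstruction from Fourier data, as they do from Gaussian data. They need not carry much of the energy, because each scale of the signal reveals the next one.

The result has limits. Condition (A) excludes an isolated dominant entry, which by itself does not distinguish the signal from its reflection. Condition (B) excludes flat signals with $k\ge n^{1/7}$. We prove no computational lower bound, so it remains open whether $\Lambda$ intensities are necessary for efficient algorithms when $\Lambda\gg k$. The logarithmic exponents are large and have not been optimized.

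## A Proofs of Lemmas 2 and 3

### A.1 Conventions and basic bounds

We take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-A})$ for every fixed $A$. We write $X\prec B$ if $|X|\le\ell^{O(1)}B$ w.o.p. All such bounds are uniform in their parameters, so they hold simultaneously for polynomially many parameter values.

If $|X|/B\le n^{O(1)}$ always, then $X\prec B$ is equivalent to $\mathbb E(|X|/B-\ell^{O(1)})_+=O(n^{-A})$ for every $A$. The relation is therefore preserved by averaging, and by any comparison that is valid for all convex increasing functions. We use this in three ways.

- *Symmetrization.* A norm of a centered sum of independent vectors is controlled by twice the norm of the sum with random signs (Ledoux and Talagrand, 1991, Lemma 6.3).
- *Contraction.* For random signs $b_r$, the supremum of $|\sum_rb_r|y_r||$ over a set of vectors $y$ is controlled by twice that of $|\sum_rb_ry_r|$ (ibid., Theorem 4.12).
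- *Coloring.* A sum over $j$-tuples of distinct sites equals $j^j$ times the average of its restriction to $V_1\times\dots\times V_j$, over uniformly random partitions $G=V_1\cup\dots\cup V_j$. It is enough to bound the restricted sums uniformly in the partition. In those sums, different factors come from independent parts of the signal.

Replace each magnitude by $\min(a(r_t),a(1/\ell))$. This changes the signal with probability at most $1/\ell$, and we work with the new signal from now on. By (A), (C) and (2), it satisfies $\|x\|_\infty\le\ell\mu\le1$.

Chernoff's inequality gives $|U_p|\prec p$ for $p\ge1$. It also gives, w.o.p.,
$$p/2\le|U_p|\le2p\qquad(\ell^2\le p\le k).\tag{4}$$
In particular $k/2\le K\le2k$. With (2), this yields $\|x\|_2\gtrsim1$ and $\|x\|_1\gtrsim\sqrt k$.

Let $\bar x=\mathbb Ex(t)$ and $\xi=x-\bar x$. Then $|\bar x|\le\sqrt k/n$, and $\hat\xi=\hat x$ except at the trivial character $\chi_0$. Note that $n^{-1/2}\le m^{-1/2}\le\mu^2\ell^{-C/2}$. For fixed disjoint sets $V,V'$, Bernstein's inequality gives
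$$\|\hat\xi_V\|_\infty\le\ell^2\ \text{ w.o.p.},\qquad\|\xi_V*\xi_{V'}\|_\infty+\|\xi_V*\check\xi_{V'}\|_\infty\prec\mu^2.\tag{5}$$
For the second bound we condition on $\xi_{V'}$. The first bound and Parseval's identity give $\|\xi\|_2+\|x\|_2\prec1$. We will also use that the map $t\mapsto2t$ is at most $8$-to-$1$.

Let $W(d)=\sum_{t-t'=d}\xi_t\xi_{t'}$ for $d\ne0$, and $W(0)=0$. For $\chi\ne\chi_0$, set
$$\omega_\chi=\tfrac1m1_\Omega(\chi)Y_\chi-\tfrac1n|\hat x(\chi)|^2,\qquad Z(d)=\sum_{\chi\ne\chi_0}\omega_\chi\operatorname{Re}\chi(d).$$
With $c=|\hat\xi(\chi_0)|^2/n\prec1/n$, Fourier inversion gives
$$P-W=Z-c-(Z(0)-c)\,\delta_0.\tag{6}$$
Given $x$, the $\omega_\chi$ are independent and centered, with $|\omega_\chi|\prec1/m$ and total variance $\prec1/m$. Hence
$$\|Z\|_\infty\prec m^{-1/2},\qquad\hat\theta^2-\|x\|_2^2\prec m^{-1/2}+k/n.\tag{7}$$

We need one result on partial Fourier matrices (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). Draw $M'\ge C's\ell^4$ rows of the character table independently and uniformly, where $C'$ is an absolute constant. Then, with probability at least $1-n^{-\ell^3}$, every submatrix with $s$ columns has squared norm at most $2M'$.

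Suppose instead that each row is kept independently with probability at most $M/n$. Then
$$\text{every submatrix with $s$ columns has squared norm}\prec M+s.\tag{8}$$
For $M>n/2$ this follows from Parseval's identity. Otherwise the kept rows can be coupled to lie among a Poisson$(2M)$ number of uniform draws, and the cited result applies. Rows may be either characters or sites.

### A.2 Three auxiliary estimates

For a function $f$ of the character, write $\operatorname{av}(f)=\frac1n\sum_\chi f(\chi)$ and $\|f\|_{L^r}=\operatorname{av}(|f|^r)^{1/r}$.

**Lemma 6.** *There is $L=\ell^{O(1)}$ such that, w.o.p., for every integer $1\le p\le 2n$ and every $h$ supported in $U_p$,*
$$\sum_\chi|\hat h(\chi)|^2\,1\{|\hat h(\chi)|>L\|h\|_2\}\le L^2p\,\|h\|_2^2.\tag{9}$$
*Moreover, simultaneously for all $s\ge1$ and all $I\subseteq S$ with $|I|\le s$, there is a function $g_I$, determined by $(x(t),r_t)_{t\in I}$, with*
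$$\|g_I\|_\infty\prec\sqrt{Q(s)},\qquad\|\hat x_I-g_I\|_{L^2}\prec\sqrt{s/n}.\tag{10}$$

*Proof.* Apply (8) with rows $U_p$. For a suitable $L$ and every set $\Gamma$ of characters,
$$\sum_{\chi\in\Gamma}|\hat h(\chi)|^2\le\tfrac12L^2(p+|\Gamma|)\|h\|_2^2.$$
Take $\Gamma=\{|\hat h|>L\|h\|_2\}$. The inequality first gives $|\Gamma|\le p$, and then gives (9).

Split $I$ among the sets $U_2$ and $U_{2p}\setminus U_p$, for $p=2,4,\dots$ below $k$. Assign $p=1$ to the first set. Each resulting piece $h$ of $x_I$ satisfies
$$\|h\|_2^2\prec\min(s,p)\,a(p)^2\le\min(Q(s),s/p).$$
Let $g_I$ be the sum of $\hat h\,1\{|\hat h|\le L\|h\|_2\}$ over the $O(\ell)$ pieces. Then (10) follows from (9). ∎

**Lemma 7.** *Fix $V\subseteq G$, a function $F$ and $p\ge1$. With probability at least $1-5e^{-p}$, there is $I\subseteq V\cap S$ with $|I|\le8p$ and*
$$|\operatorname{av}((\hat\xi_V-\hat x_I)F)|\lesssim\sqrt{p/n}\,\|F\|_{L^2}.$$

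*Proof.* We have $\operatorname{av}(\hat uF)=\sum_tu(t)g(t)$ for a function $g$ with $\|g\|_2=\|F\|_{L^2}$. Put $X_t=x(t)g(t)$ and $\tau^2=\|g\|_2^2/n$, so that $\sum_t\mathbb E|X_t|^2\le\tau^2$.

Let $I=\{t\in V:|X_t|>\tau/\sqrt p\}$. Then $\mathbb E|I|\le p$, so $|I|\le8p$ except with probability $e^{-p}$. With $X_t'=X_t1\{t\notin I\}$, the quantity to be bounded is
$$\sum_{t\in V}(X_t'-\mathbb EX_t')-\sum_{t\in V}\mathbb E\big[X_t1\{t\in I\}\big].$$
The second sum is at most $\tau\sqrt p$ in absolute value. By Bernstein's inequality for the real and imaginary parts, the first is $O(\tau\sqrt p)$ except with probability $4e^{-p}$. ∎

**Lemma 8.** *Let $p\ge\ell^2$, and let $\mathcal F$ be a fixed family of at most $e^p$ functions. Simultaneously for all $f\in\mathcal F$,*
$$\operatorname{av}(\hat Wf)\prec\sqrt{p/n}\,\|f\|_{L^2}+Q(p)\,\|f\|_{L^1}.$$

*Proof.* By coloring, it is enough to bound $\operatorname{av}(\hat\xi_V\overline{\hat\xi_{V'}}f)$ for disjoint $V,V'$. Call an error *admissible* if it is $\prec\sqrt{p/n}\,\|f\|_{L^2}$.

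Condition on the sites in $V'$. Apply Lemma 7 with parameter $2p$ to each function $\overline{\hat\xi_{V'}}f$. By (5), we may replace $\hat\xi_V$ by some $\hat x_I$, with $I\subseteq V\cap S$ and $|I|\le16p$, at an admissible error. By (10) and Cauchy–Schwarz, we may then replace $\hat x_I$ by $g_I$ at an admissible error.

The set $I$ depends on the sites in $V'$, so the next step must cover every choice of $I$. Condition on the sites in $V$. The functions $\overline{g_If}$, over all $f\in\mathcal F$ and all $I\subseteq V\cap S$ with $|I|\le16p$, now form a fixed family of size at most $e^p(n+1)^{16p}$. Apply Lemma 7 on $V'$, with parameter $100p\ell$, to all of them. Since $\|g_I\|_\infty\prec1$, we may replace $\hat\xi_{V'}$ by some $\hat x_{I'}$ with $|I'|\le800p\ell$, and then by $g_{I'}$. Both errors are admissible.

What remains is at most $\|g_I\|_\infty\|g_{I'}\|_\infty\|f\|_{L^1}$. By (10) and the concavity of $Q$, this is $\prec Q(p)\|f\|_{L^1}$. ∎

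### A.3 Proof of Lemma 2

We use Maurey's sampling argument at several scales, in the spirit of Rudelson and Vershynin (2008) and Bourgain (2014).

Take a $1/4$-net of the real unit sphere on each support of size $s$. These nets have at most $(9n)^s$ points in total. For even $g$, the norm $\|g\|_{[s]}$ is at most twice the maximum of $|\operatorname{av}(\hat g|\hat u|^2)|$ over the net points $u$.

Fix such a $u$. Since $\|u\|_1\le\sqrt s$, the function $\hat u$ is a convex combination of $0$ and the functions $\chi\mapsto\pm\sqrt s\,\overline{\chi(t)}$. For dyadic $2\le\lambda\le\sqrt s$, Hoeffding's inequality shows that some average $\phi_\lambda$ of $O(s\ell/\lambda^2)$ of these functions satisfies $\|\phi_\lambda-\hat u\|_\infty\le\lambda$. Define
$$F_1=|\hat u|^2,\qquad F_\lambda=(|\phi_\lambda|-\lambda)_+^2,\qquad F_\lambda=0\ \text{ for }\lambda>\sqrt s.$$
In every case $0\le|\hat u|-\sqrt{F_\lambda}\le2\lambda$. Hence the functions $f_\lambda=F_\lambda-F_{2\lambda}$, for dyadic $1\le\lambda\le\sqrt s$, satisfy
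$$|\hat u|^2=\sum_\lambda f_\lambda,\qquad|f_\lambda|\le\min(|\hat u|^2,\,8\lambda|\hat u|).\tag{11}$$
As $u$ varies, $f_\lambda$ ranges over a fixed family of size at most $e^{p_\lambda}$, where $p_\lambda\asymp s\ell^2/\lambda^2$ and $p_\lambda\ge\ell^2$.

By (11), $\|f_\lambda\|_{L^1}\le1$ and $\|f_\lambda\|_{L^2}\le8\lambda$. Lemma 8, summed over the $O(\ell)$ scales, gives
$$\|W\|_{[s]}\prec Q(s)+\sqrt{s/n}.$$

It remains to bound the sampling error, whose quadratic form is $\sum_\chi\omega_\chi|\hat u(\chi)|^2$. Condition on $x$ and symmetrize. Then condition on $\Omega$ and $Y$ as well. Hoeffding's inequality and a union bound over each family give
$$\frac1m\sum_{\Omega}b_\chi Y_\chi f_\lambda(\chi)\prec\frac{\sqrt{p_\lambda}}m\,\lambda\Big(\sum_{\Omega}|\hat u|^2\Big)^{1/2}\prec\sqrt{s/m}.$$
Here we used $Y_\chi\prec1$, (11), (8) and $s\le m$. With (6) and (7), this yields
$$\|P-W\|_{[s]}\prec\sqrt{s/m},\tag{12}$$
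which completes the proof. ∎

### A.4 Proof of Lemma 3

For any $v$, split the sum defining $W*v$ according to which sites coincide:
$$(W*v)(d)=\xi_d\langle\xi,v\rangle-\xi_d^2v_d+\sum_{\substack{r\ne t'\\2r-t'=d}}v_r\xi_r\xi_{t'}+\sum_{\substack{r,t,t'\text{ distinct}\\r+t-t'=d}}v_r\xi_t\xi_{t'}.\tag{13}$$

**Proof of the first claim.** By (1) and (12), $\|(P-W)*v\|_{(s)}\prec p/\sqrt m$. In the norm $\|\cdot\|_{(s)}$, the first term of (13) differs from $\langle x,v\rangle x$ by at most
$$|\bar x|\big(\|v\|_1\|\xi\|_2+\sqrt s\,|\langle x,v\rangle|\big)\prec p/\sqrt n.$$
The second term contributes $\prec\sqrt s\mu^2$.

After coloring, each of the last two terms has the form $\sum_{r\in V}v_r'\Gamma_r$, where $|v_r'|\le1$ and
$$\Gamma_r=1\{r\in U_p\}\,g(\cdot-jr).$$
In one case $j=2$ and $g=2\ell\mu\,\check\xi_{V'}$. In the other, $j=1$ and $g=\xi_{V'}*\check\xi_{V''}$. In both cases $g$ is independent of the sites in $V$, and $\|\hat g\|_\infty\prec1$ and $\|g\|_\infty\prec\mu^2$ by (5).

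Condition on $g$. The supremum of $\|\sum_rv_r'\Gamma_r\|_{(s)}$ over $v'$ equals the supremum of $\sum_r|\langle u,\Gamma_r\rangle|$ over $s$-sparse unit vectors $u$. For each $u$, Cauchy–Schwarz gives
$$\mathbb E\sum_r|\langle u,\Gamma_r\rangle|\lesssim\frac pn\sqrt n\,\|\hat g\|_\infty\prec\frac p{\sqrt n}.$$
By symmetrization and contraction, the largest deviation from this mean is controlled by
$$\Big\|\sum_rb_r\Gamma_r\Big\|_{(s)}\le\sqrt s\,\Big\|\sum_rb_r\Gamma_r\Big\|_\infty\prec\sqrt s\big(\sqrt{p/n}+\mu^2\big).$$
The last step is Bernstein's inequality. Since $s\le p$ and $m\le n$, the claim follows.

**Proof of the second claim.** Put $\sigma^\circ=\sigma-\mathbb E\sigma$. Its entries are independent, centered, bounded by $2$, and have variance at most $k/n$. Thus $\hat\sigma(\chi)\prec\sqrt k$ for $\chi\ne\chi_0$. Bernstein's inequality for the $\omega_\chi$, together with (6) and (7), gives $\|(P-W)*\sigma\|_\infty\prec\sqrt{k/m}$.

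Since $|\mathbb E\sigma(t)|\le k/n$ and $\hat W(\chi_0)\prec1$, replacing $\sigma$ by $\sigma^\circ$ changes $W*\sigma$ by $\prec k/n$. Now use (13) with $v=\sigma^\circ$, and color the last two terms.

- The second term is $\prec\mu^2$.
- The third is $\prec n^{-1/2}+\mu^2$, by Bernstein's inequality in the variables $\xi_{t'}$.
- The fourth is $\prec\sqrt{k/n}+\mu^2$, by (5) and Bernstein's inequality in the variables $\sigma_r^\circ$.

The first term is $\rho\,\xi_d$, where
$$\rho=\langle\xi,\sigma^\circ\rangle=\|x\|_1-\bar x\sum_t\sigma(t)-\mathbb E\sigma(0)\,\hat\xi(\chi_0)=\|x\|_1+o(\sqrt k).$$
Hence $\rho\gtrsim\sqrt k$ and $\rho\bar x\prec k/n$, which proves the claim. ∎

## B Proof of Theorem 1

Put $\kappa=\ell^{-C_1}$. We first choose $C_1\ge2$ large, and then choose $C$ large. We work on the event that (4), (7) and Lemmas 2 and 3 hold. Because $P$ is even, these statements remain true when $x$ is replaced by any copy, with the sets $U_p$ moved accordingly.

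Call $w$ *$p$-accurate* if, for some $\rho>0$,
$$|w(t)/\rho-x(t)|\le\ell^{-2}a(p)$$
at all but at most $\kappa p$ sites. We call those sites *exceptional*.

### B.1 The start

**Lemma 9.** *With probability $1-O(n^{-1/7})$, the vector $w$ from Step 1 is $p_0$-accurate for a copy of $x$.*

*Proof.* Let $H=U_{n^{1/7}}$. Consider a nonzero integer relation among $j\le6$ distinct sites, with coefficients at most $3$ in absolute value. It has $O(n^{j-1})$ solutions in $G$, so the expected number of solutions in $H$ is $O(n^{-1/7})$. We may therefore assume that equal sums of three elements of $H$ have the same terms. This has three consequences.

(a) Each nonzero element of $H-H$ has a unique representation.

(b) If $d$, $d'$ and $d'-d$ are nonzero elements of $H-H$, then $\{0,d,d'\}$ lies in a translate of $H$ or of $-H$. To see this, write $d=t_1-t_2$, $d'=t_3-t_4$ and $d'-d=t_5-t_6$. Then $\{t_2,t_3,t_6\}=\{t_1,t_4,t_5\}$ as multisets, which forces $t_2=t_4$ or $t_1=t_3$.

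(c) If $d\notin H$, then $d-h\in H-H$ for at most two $h\in H$. To see this, suppose $d=h+t-t'=h'+u-u'$. Then $\{h,t,u'\}=\{h',u,t'\}$ and $t'\notin\{h,t\}$. So $t'=u'$, and $h'\in\{h,t\}$.

Next, split $x=x_H+x_{H^c}$ and center the two parts separately. By (B), coloring and Bernstein's inequality, the terms of $W$ that involve the second part are $\prec n^{-1/2}+\mu^2\ell^{-C}$. Undoing the centering of $x_H$ costs $\prec n^{-6/7}$. By (6) and (7), for all $d\ne0$,
$$\Big|P(d)-\sum_{t,t'\in H,\ t-t'=d}x(t)x(t')\Big|\le\delta,\qquad\delta=\mu^2\ell^{O(1)-C/2}.\tag{14}$$

With probability $1-O(n^{-1/2})$, the set $U_\ell$ has at least three elements. By (A), their magnitudes are at least $\mu/\ell$. Recall that all magnitudes are at most $\ell\mu$.

By (a) and (14), $\mu^2\ell^{-2}\lesssim|P(d_1)|\lesssim\mu^2\ell^2$. Moreover $d_1=t_1-t_2$ for two sites of $H$ with magnitudes $\gtrsim\mu\ell^{-3}$. Taking $d=t-t_2$ with $t\in U_\ell\setminus\{t_1,t_2\}$ shows that the maximum defining $d_2$ is $\gtrsim\mu^2\ell^{-4}$.

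By (b), after passing to a copy, we have $d_0,d_1,d_2\in H$ and $\rho:=x(0)>0$. By (14), these three entries have magnitudes $\gtrsim\mu\ell^{-5}$.

For large $C$, the threshold in Step 1 lies between $\delta$ and $O(\mu^2/(p_0\ell^8))$. Consider a site $d\notin\{d_0,d_1,d_2\}$.

- If $d\notin H$, then $w(d)=0$ by (c), and $|x(d)|\le\mu\ell^{-C}$.
- If $d\in H$ and $w(d)=0$, then $|x(d)|\lesssim\mu/(p_0\ell^3)$.
- If $d\in H$ and $w(d)\ne0$, then $|w(d)/\rho-x(d)|\le\delta/\rho$.

Since $a(p_0)\gtrsim\mu/\sqrt{p_0}$, each of these errors is at most $\ell^{-2}a(p_0)$. There are at most $3\le\kappa p_0$ exceptional sites. ∎

### B.2 Growth

**Lemma 10.** *Let $p_0\le p<K/100$, and let $w$ be $p$-accurate. Let $q$ and $v$ be chosen as in Step 2, and put $s=\lfloor\kappa q\rfloor$. Then, for some $\rho'>0$,*
$$\|P*v/\rho'-x\|_{(s)}\le\sqrt s\,\ell^{-2}a(q).\tag{15}$$
*In particular, $P*v$ is $q$-accurate.*

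*Proof.* Rescale $w$ so that $\rho=1$, and put $\eta=\ell^{-2}a(p)$. We have $2p\le q<K/50\le k/25$.

By (4) and (A),
$$w_{(2p)}\ge x_{(3p)}-\eta\ge a(6p)-\eta\gtrsim a(p).$$
There are at most $2\ell$ doublings, and each retains at least a fraction $1-1/\ell$ of this order statistic. Hence $w_{(q)}\gtrsim a(p)$.

Let $v^0$ be $v$ with the exceptional sites set to zero. On the support of $v^0$, the signs are correct and $|x|\ge w_{(q)}-\eta\gtrsim a(q)$. Therefore
$$\rho':=\langle x,v^0\rangle\gtrsim q\,a(q).$$

We claim that $v^0$ is supported in $U_{200q}$. If $q\ge K/100$, this set is all of $S$. Otherwise the stopping rule gives $w_{(q)}-w_{(2q)}\ge w_{(q)}/\ell>2\eta$. Every site in the support of $v^0$ then satisfies
$$|x(t)|\ge w_{(q)}-\eta>w_{(2q)}+\eta\ge x_{(3q)}.$$
Since $|U_{6q}|\ge3q$, such a site lies in $U_{6q}$. This proves the claim.

The vector $v-v^0$ is $s$-sparse and has norm at most $\sqrt s$. Apply Lemma 3 to $v^0$, and Lemma 2 with (1) to $v-v^0$. Since $\mu^2\le Q(s)$, we obtain
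$$\|P*v-\rho'x\|_{(s)}\le\ell^{O(1)}\big(q/\sqrt m+\sqrt s\,Q(s)\big).$$
Divide by $\sqrt s\,\rho'a(q)\gtrsim\sqrt s\,q\,a(q)^2$. By (2) and the definition of $\Lambda$, the quotient is at most
$$\ell^{O(1)}\Big(\sqrt{\Lambda/(\kappa m)}+\kappa^{1-2\alpha}\Big).$$
This is at most $\ell^{-2}$ by the choice of $C_1$ and then $C$. ∎

**Proof of the first claim.** By Lemmas 9 and 10, Step 2 ends with (15) for some $q\asymp k$, for which $a(q)\lesssim k^{-1/2}$. The ratio $\|\cdot\|_{(s)}/\sqrt s$ is nonincreasing in $s$, so
$$\|w/\rho'-x\|_{(2K)}\lesssim\ell^{-2}.$$
The vector $w_T$ is a best $K$-term approximation of $w_{T\cup S}$. Hence $\|w_T/\rho'-x\|_2\le2\|w/\rho'-x\|_{(2K)}$. By (7) and $\|x\|_2\gtrsim1$, the rescaled vector satisfies $\|z-x\|_2\lesssim\ell^{-2}$.

### B.3 Cleaning

**Proof of the second claim.** Suppose that, for some $\rho>0$, we have $|w/\rho-x|<a(k)/2$ outside a set $B$. Then $\operatorname{sgn}_K(w)$ differs from $\sigma$ at no more than $2|B|$ sites. Indeed, outside $B$ the signs on $S$ are correct and every site of $S$ outranks every other site. So, outside $B$, the selected set and $S$ are nested, and their sizes differ by at most $|B|$.

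Since $a(k)\ge c_0/\sqrt k$, this observation and (15) show that the first vector $v$ in Step 4 has at most $2\kappa q\le\kappa K$ errors.

Now let $v$ have $J$ errors, with $1\le J\le\kappa K$. With $\rho$ as in the second part of Lemma 3,
$$P*v-\rho x=(P*\sigma-\rho x)+P*(v-\sigma),\qquad\rho\,a(k)\gtrsim1.$$
The first term is $o(1)$ at every site. By (1), Lemma 2 and (2), the second satisfies
$$\|P*(v-\sigma)\|_{(J)}\le\ell^{O(1)}\big(\kappa^{1-2\alpha}+\sqrt{k/m}\big)\sqrt J=o(\sqrt J).$$
It therefore exceeds $\rho\,a(k)/4$ at fewer than $J/4$ sites. The next vector has at most $J/2$ errors.

If $J=0$, the second term vanishes and the next vector is again $\sigma$. Step 4 thus ends with $v=\sigma$ and $w=P*\sigma$. ∎

## C Proof of Theorem 4

By Theorem 1 we may take $\hat S=S$. Put $h^j=z^j-x$. The second part of Lemma 3 and (7) give
$$\|h^0\|_2\prec\sqrt{k/m}+\mu^2.$$

**Linearization.** Let $z=x+h$, with $h$ supported in $S$. At the frequencies in $\Omega$ we have $|\hat x|\le\ell^2$, so there is no clipping where $|\hat h|\le1$. It follows that
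$$(|\Pi\hat z|^2-Y)\,\Pi\hat z=-\varepsilon\hat x+(|\hat x|^2-\varepsilon)\hat h+\hat x^2\overline{\hat h}+R,\qquad|R|\le\ell^{O(1)}\min(|\hat h|,|\hat h|^2).$$
Apply the map $F\mapsto\big(\frac1m\sum_\Omega\operatorname{Re}[F(\chi)\chi(t)]\big)_{t\in S}$ to both sides. The three parts of the right side give a vector $e$, a linear term $\mathcal Lh$ with $\mathcal L$ symmetric, and a remainder $\mathcal R(h)$. The iteration (3) becomes
$$h^{j+1}=h^j-\frac1{4\hat\theta^2}\big(\mathcal Lh^j+\mathcal R(h^j)+e\big).$$
By Hoeffding's inequality, $\|e\|_2\prec\nu\sqrt{k/m}$.

By Cauchy–Schwarz and (8), $\|\mathcal R(h)\|_2\prec(\frac1m\sum_\Omega|R|^2)^{1/2}$. Split the frequencies according to whether $|\hat h|\le L\|h\|_2$, and use (9) with $p=\lceil k\rceil$. Uniformly in $h$, this gives
$$\|\mathcal R(h)\|_2\prec\big(\|h\|_2+\sqrt{k/m}\big)\|h\|_2.\tag{16}$$

**The linear term.** We show that
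$$\big\|\mathcal L-\|x\|_2^2I-3xx^\top\big\|\prec\sqrt{k/m}+\mu.\tag{17}$$
Given $x$, the matrix $\mathcal L$ is a sum of independent matrices, one for each character. Each has norm $\prec k/m$. By the orthogonality of the characters, the sum of their expected squares has norm $\prec k/m$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\mathcal L-\mathbb E[\mathcal L\mid x]\|\prec\sqrt{k/m}$.

The trivial character would contribute $\prec k/n$ to the mean. Up to this error, $\mathbb E[\mathcal L\mid x]$ has entries
$$\|\xi\|_2^2\,1\{t=t'\}+W(t-t')+(\xi*\xi)(t+t'),\qquad t,t'\in S.$$
On the diagonal, $(\xi*\xi)(2t)\prec\mu^2$ by (5) and coloring, since at most eight of its terms are squares. For $t\ne t'$, we separate coinciding sites:
$$\begin{aligned}W(t-t')+(\xi*\xi)(t+t')={}&3\xi_t\xi_{t'}+\xi_t\xi_{t'}1\{2t=2t'\}\\&+\sum_u\big[\xi_{t'}\xi_u1\{u=2t'-t\}+\xi_t\xi_u1\{u=2t-t'\}+\xi_u^21\{2u=t+t'\}\big]\\&+\sum_{u,u'}\xi_u\xi_{u'}\big[1\{u-u'=t-t'\}+1\{u+u'=t+t'\}\big].\end{aligned}$$
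In each sum, the summation sites are distinct from each other and from $t$ and $t'$.

The first term, together with $\|\xi\|_2^2I$, equals $3xx^\top+\|x\|_2^2I$ up to an error $\prec\mu^2+k/n$ in norm. The second term has at most eight nonzero entries in each row, so its norm is $\prec\mu^2$.

Color each of the five remaining terms. Up to diagonal factors of norm $\prec1$, each becomes the submatrix, with rows $S\cap V$ and columns $S\cap V'$, of a matrix
$$A=\big(g(jt+j't')\big)_{t,t'\in G},\qquad j,j'\in\{\pm1,2\}.$$
The function $g$ depends only on the other color classes. It is one of
$$\xi_{V''},\qquad\sum_{u\in V''}\xi_u^2\delta_{2u},\qquad\xi_{V''}*\check\xi_{V'''},\qquad\xi_{V''}*\xi_{V'''}.$$
By (5), $\|A\|\lesssim\|\hat g\|_\infty\prec1$ and $\|g\|_\infty\prec\mu$.

Given $g$, the rows and columns are selected independently, each with probability at most $k/n$. By Chernoff's inequality, every row restricted to the selected columns has squared norm $\prec k/n+\mu^2$. The matrix Chernoff inequality (Tropp, 2012), applied to the selected rows, then bounds the squared norm of the submatrix by
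$$\ell^{O(1)}\Big(\frac kn\|A\|^2+\frac kn+\mu^2\Big).$$
This proves (17).

**Contraction.** By (7) and (17), the eigenvalues of $I-\mathcal L/(4\hat\theta^2)$ lie in $[-o(1),\,3/4+o(1)]$. With (16),
$$\|h^{j+1}\|_2\le\Big(\tfrac34+o(1)+\ell^{O(1)}\|h^j\|_2\Big)\|h^j\|_2+\ell^{O(1)}\nu\sqrt{k/m}.$$
By (C) and (2), both $\|h^0\|_2$ and $\sqrt{k/m}$ are smaller than any prescribed power of $1/\ell$ once $C$ is large. By induction, the factor in parentheses stays below $4/5$. Summing the geometric series proves the theorem. ∎
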